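# Non-existence of the Fréchet mean for curve valued regression with the Fréchet distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet trees and Fréchet random forests predict an output lying in a metric space by means of Fréchet means. In their main application, the outputs are real-valued curves compared with the Fréchet distance. In this paper, we ask whether the regression function targeted by these methods exists in that space. Every finite sample of curves has a Fréchet mean. However, we prove that Brownian motion has none. The same holds for a smooth signal perturbed by Brownian, Ornstein–Uhlenbeck, differentiable Matérn or squared exponential noise, however small the noise level. Empirical means then minimize the risk asymptotically but have no convergent subsequence, and the predictions of any consistent regression method have diverging length. For an arbitrary Gaussian law with full support, we show that a mean, if there is one, crosses every interior level of its range infinitely often.

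## 1 Introduction

The Fréchet mean is the usual substitute for the expectation in a metric space. It is defined as a minimizer of the expected squared distance, and its conditional version is the regression function of Petersen and Müller (2019). Capitaine, Bigot, Thiébaut and Genuer (2019) built on it to define Fréchet trees and Fréchet random forests. In their main simulations and in their air quality study, the outputs are real-valued curves equipped with the Fréchet distance, which compares curves up to a change of time. They point out that their method requires the mean to exist. Their consistency theorem is stated for bounded output spaces of finite doubling dimension, and so does not cover this space of curves. It is therefore natural to ask what the Fréchet mean of a noisy curve is for the Fréchet distance, and first of all whether there is one.

On one hand, several works give positive answers in other spaces. Schötz (2022) proved strong laws for Fréchet means when closed bounded sets are compact. Jaffe (2024) proved existence and consistency in every separable space that admits a suitable weak convergence, which includes Hadamard spaces, uniformly convex Banach spaces and Wasserstein spaces. Chabassier et al. (2026) gave conditions for the existence of a population elastic mean shape. Jain and Schultz (2016) studied the existence of sample means for dynamic time warping.

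On the other hand, means of curves modulo deformations are known to behave badly under noise. Bigot and Charlier (2011) and Devilliers et al. (2017) showed that they can be inconsistent estimators of the underlying template. For the Fréchet distance itself, the literature is algorithmic and deals with finite samples. Driemel et al. (2016) approximated centers with a prescribed number of vertices, using the fact that small oscillations of a real-valued curve matter little at larger distances. Buchin et al. (2020) proved that computing a median curve is NP-hard, by making it encode a common supersequence of the inputs. Both ideas are related to our construction. We know of no result on the existence of population means for this distance.

The main contributions of this work are two-fold. First, for every Gaussian curve with full support, a Fréchet mean has infinite length on every interval where it is not constant (Theorem 1). In particular, a smooth signal is never the mean. Second, for the most common Gaussian noises there is no mean at all, even among arbitrarily rough continuous curves (Theorem 2 and Corollary 1). This failure is caused by the changes of time: for the uniform distance, the signal is a mean by convexity and symmetry.

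The idea of the proof is the following. Going back and forth along a small piece of a candidate mean brings it closer to curves with large zigzags, and can only move it away from curves that were already very close to it. A mean must therefore oscillate many times. This makes the small balls around it very unlikely, which forces still more oscillations of almost the same amplitude. Their number becomes infinite at a positive amplitude, which is impossible for a continuous curve.

Section 2 presents the space of curves and Section 3 the deterministic construction. The main theorems are given in Section 4 and applied to regression in Section 5. Section 6 discusses the cases that remain open.

## 2 Fréchet means of curves

### 2.1 Fréchet distance and empirical means

A *curve* is an element of the space $\mathcal C$ of continuous functions from $[0,1]$ to $\mathbb R$. We write $\|f\|$ for its uniform norm, $L(f)$ for its length (total variation), and $f[s,t]$ for its restriction to $[s,t]$, rescaled to $[0,1]$. A *matching* of $f$ and $g$ is a pair $(\alpha,\beta)$ of continuous non-decreasing surjections of $[0,1]$, and its cost is $\|f\circ\alpha-g\circ\beta\|$. The Fréchet distance is

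$$d(f,g)=\inf_{\alpha,\beta}\|f\circ\alpha-g\circ\beta\| .$$

It is a metric once curves at distance zero are identified. It is at most $\|f-g\|$, and at least each of $|f(0)-g(0)|$, $|f(1)-g(1)|$ and $|\|f\|-\|g\||$. By uniform continuity, the infimum can be restricted to the case where $\beta$ is the identity and $\alpha$ is a homeomorphism.

Let $Y$ be a random curve with $\mathbb E\|Y\|^2<\infty$. We set

$$F(g)=\mathbb E\,d^2(g,Y),\qquad q_g(\varepsilon)=\mathbb P\big(d(g,Y)<\varepsilon\big).$$

A *Fréchet mean* of $Y$ is any minimizer of $F$ over $\mathcal C$. The next result shows that Fréchet trees and forests are well defined on every finite data set.

**Proposition 1.** *Every finite family $f_1,\dots,f_n$ of curves has an empirical Fréchet mean.*

*Proof.* Take a minimizing sequence $(g_m)$ such that $d(g_m,f_i)\to r_i$ for each $i$. Choose increasing homeomorphisms $\alpha_{i,m}$ with $\|f_i\circ\alpha_{i,m}-g_m\|\to r_i$. Composing everything with the inverse of $\frac1n\sum_i\alpha_{i,m}$, we may assume that the $\alpha_{i,m}$ are $n$-Lipschitz. Along a subsequence they converge uniformly to non-decreasing surjections $\alpha_i$, and $\|f_i\circ\alpha_i-f_j\circ\alpha_j\|\le r_i+r_j$ for all $i,j$. The curve $g=\max_i(f_i\circ\alpha_i-r_i)$ then satisfies $\|g-f_j\circ\alpha_j\|\le r_j$ for every $j$. ∎

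### 2.2 Truncated variation

For $\varepsilon\ge0$, the truncated variation of $f$ is

$$V_f(\varepsilon)=\sup_{0\le t_0<\dots<t_n\le1}\ \sum_{i=1}^n\big(|f(t_i)-f(t_{i-1})|-2\varepsilon\big)_+ .$$

It is finite for $\varepsilon>0$, it increases to $V_f(0)=L(f)$ as $\varepsilon\downarrow0$, and it is superadditive over non-overlapping intervals. Transporting a partition through a matching gives

$$d(f,g)<\delta\quad\Longrightarrow\quad V_f(\varepsilon+\delta)\le V_g(\varepsilon).\tag{1}$$

Let $D_f(u,\varepsilon)$ be the number of downcrossings of $[u-\varepsilon,u+\varepsilon]$. This is the supremum of the integers $k$ for which there are $t_1<\dots<t_{2k}$ with $f(t_i)>u+\varepsilon$ for odd $i$ and $f(t_i)<u-\varepsilon$ for even $i$. Łochowski (2017, Theorem 1) proved that, for $\varepsilon>0$, the integral over $u$ of the number of upcrossings plus downcrossings equals $V_f(\varepsilon)$. In particular,

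$$\int_{\mathbb R}D_f(u,\varepsilon)\,du\le V_f(\varepsilon).\tag{2}$$

**Lemma 1.** *If $\sup_n\|g_n\|<\infty$ and $\sup_nV_{g_n}(\varepsilon)<\infty$ for every $\varepsilon>0$, then $(g_n)$ has a subsequence that converges for $d$.*

*Proof.* For $j\ge1$, cut $[0,1]$ each time $g_n$ has moved by $2^{-j}$ since the previous cut. The number of pieces is bounded by some $N_j$ that does not depend on $n$. Let $\mu_{n,j}$ be the average of the uniform laws on the pieces, and let $\mu_n=\sum_j2^{-j}\mu_{n,j}$. The distribution function of $\mu_n$ is a homeomorphism of $[0,1]$. An interval on which $g_n$ oscillates by more than $4\cdot2^{-j}$ contains a whole piece, so its mass is at least $2^{-j}/N_j$. Parameterized by $\mu_n$-mass, the curves are thus equicontinuous, and the Arzelà–Ascoli theorem applies. ∎

The next lemma says that a matching of small cost cannot shift a curve much along itself.

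**Lemma 2.** *For every curve $g$ and every $\ell>0$ there is $\delta\in(0,\ell/8]$ such that $d(g[0,s],g[0,t])\ge\delta$ whenever $g$ oscillates by at least $\ell$ on $[s,t]$.*

*Proof.* By uniform continuity, there is $N\ge1$ such that no partition has more than $N$ increments of $g$ exceeding $\ell/4$ in absolute value. Let $\delta=\ell/(8N)$. If the distance were smaller than $\delta$, superadditivity and (1) would give

$$V_{g[0,s]}(\ell/4)+\ell/2\le V_{g[0,t]}(\ell/4)\le V_{g[0,s]}(\ell/4-\delta)\le V_{g[0,s]}(\ell/4)+2N\delta .$$

This is impossible because $2N\delta=\ell/4$. ∎

## 3 Improving a candidate mean

### 3.1 Repeating a passage

A *passage* of $g$ through $[u-\varepsilon,u+\varepsilon]$ is an interval $[s,t]$ such that $g([s,t])=[u-\varepsilon,u+\varepsilon]$ and $\{g(s),g(t)\}=\{u-\varepsilon,u+\varepsilon\}$. Given a passage and an integer $k\ge1$, let $g^+$ be the curve that follows $g$ from $0$ to $t$, makes $k+1$ round trips $t\to s\to t$ along $g$, and then follows $g$ from $t$ to $1$.

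For any $\tau\in[s,t]$, the same curve is obtained by inserting into $g$, at time $\tau$, a loop with values in $[u-\varepsilon,u+\varepsilon]$. This loop visits $u+\varepsilon$ and then $u-\varepsilon$ at least $k$ times in succession.

**Lemma 3.** *For every curve $f$, we have $d(g^+,f)\le\max\{d(g,f),\varepsilon\}$.*

*Proof.* Let $r>\max\{d(g,f),\varepsilon\}$ and take a matching of cost at most $r$. While $g$ runs through the passage, $f$ takes a value at least $u+\varepsilon-r$ and a value at most $u-\varepsilon+r$. Since $r>\varepsilon$, at some moment of the passage $f$ lies in $[u+\varepsilon-r,\,u-\varepsilon+r]$. It is then within $r$ of every point of $[u-\varepsilon,u+\varepsilon]$. Let $f$ wait at this moment while the loop is traversed. ∎

### 3.2 Zigzag curves

We now describe curves that are strictly closer to $g^+$ than to $g$. Fix $g$ and $\ell>0$, take $\delta$ from Lemma 2, and set

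$$R=\min\{1/4,\ \delta/6\}.$$

A *window* is a triple $(a,b,u)$ with $a<b$ such that $g(a)$ and $g(b)$ lie on opposite sides of $u$, both at distance at least $\ell$ from it. Consider a window, an integer $k\ge1$ and numbers $\varepsilon,\eta$ such that

$$0<\varepsilon\le R/4,\qquad 0<\eta\le\varepsilon/4,\qquad D_{g[a,b]}(u,\varepsilon-4\eta)<k.\tag{3}$$

The interval $[a,b]$ contains a passage through $[u-\varepsilon,u+\varepsilon]$. We use it to define $g^+$, and we fix a time $\tau$ in it with $g(\tau)=u$.

Divide $[1/3,2/3]$ into consecutive closed intervals $I_1,\dots,I_{2k}$ of equal length and let $e_i=(-1)^{i+1}$. Let $A$ be the closed set of curves $f$ such that

$$d\big(f[0,\tfrac13],g[0,\tau]\big)\le R/2,\qquad d\big(f[\tfrac23,1],g[\tau,1]\big)\le R/2,\tag{4}$$

and such that, for some $\lambda\in[R,2R]$ and all $i$,

$$\min_{I_i}e_i(f-u)\ge-R/2,\qquad\Big|\max_{I_i}e_i(f-u)-\lambda\Big|\le\eta .\tag{5}$$

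Such a curve follows $g$, except for $k$ zigzags between levels close to $u+\lambda$ and $u-\lambda$.

**Lemma 4.** *Assume (3). Then $d^2(g^+,f)\le d^2(g,f)-R\eta$ for every $f\in A$. If $g$ is a Fréchet mean of $Y$, and $E$ is an event on which $Y$ is at distance zero from a curve of $A$, then*

$$R\eta\,\mathbb P(E)\le\varepsilon^2q_g(\varepsilon).\tag{6}$$

*Proof.* We first show that $d(g^+,f)\le\lambda-\varepsilon+\eta$. The two outer parts of $f$ are matched using (4). While $f$ runs through $I_i$, let $g^+$ wait in its loop at the level $u+e_i\varepsilon$. By (5), this costs at most

$$\max\{\lambda+\eta-\varepsilon,\ R/2+\varepsilon\}=\lambda-\varepsilon+\eta .$$

At the endpoints of the intervals $I_i$, conditions (4) and (5) give $|f-u|\le R/2$. Let $f$ wait there while $g^+$ moves along its loop, at cost at most $R/2+\varepsilon$.

Next we show that $d(g,f)\ge\lambda-\varepsilon+3\eta$. Suppose that some matching has a smaller cost. This cost is then less than $2R$. Let $t_i$ maximize $e_i(f-u)$ on $I_i$, and let $t_1'\le\dots\le t_{2k}'$ be times of $g$ matched with the $t_i$. Then

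$$e_i\big(g(t_i')-u\big)>(\lambda-\eta)-(\lambda-\varepsilon+3\eta)=\varepsilon-4\eta .$$

We have $d(g[0,t_i'],f[0,t_i])\le2R$. By (4) and (5), we also have $d(f[0,t_i],g[0,\tau])\le3R$. Hence $d(g[0,t_i'],g[0,\tau])\le5R<\delta$, and Lemma 2 forces $t_i'\in(a,b)$. This gives $k$ downcrossings in $[a,b]$, which contradicts (3).

The two bounds give $d(g,f)-d(g^+,f)\ge2\eta$ and $d(g,f)\ge R/2$, which proves the first claim. Together with Lemma 3, it yields

$$0\le F(g^+)-F(g)\le\varepsilon^2q_g(\varepsilon)-R\eta\,\mathbb P(E).\qquad∎$$

## 4 Theory

### 4.1 Problem

In this section $Y$ satisfies the following property.

**P1.** $Y$ is Gaussian, and the support of its law in $(\mathcal C,\|\cdot\|)$ is either $\mathcal C$ or $\{f:f(0)=y_0\}$ for some $y_0$.

Then $Y(1)$ and $Y(1)-Y(0)$ are non-degenerate Gaussian variables. In particular,

$$q_g(\varepsilon)\le\mathbb P(|Y(1)-g(1)|<\varepsilon)=O(\varepsilon).\tag{7}$$

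Let $\mathbb H$ be the Cameron–Martin space of $Y$. We recall two facts (Bogachev, 1998). The support of $Y-\mathbb EY$ is the closure of $\mathbb H$. For $h\in\mathbb H$, the law of $Y+h$ has density $\exp(\hat h-\|h\|_{\mathbb H}^2/2)$ with respect to the law of $Y$, where $\hat h$ is $\mathcal N(0,\|h\|_{\mathbb H}^2)$. Hölder's inequality then gives, for every Borel set $A$,

$$\mathbb P(Y+h\in A)\le\mathbb P(Y\in A)^{2/3}\exp\big(\|h\|_{\mathbb H}^2\big).\tag{8}$$

Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and maximum $1$. Given $k$, let $\varphi_i$ be the copy of $\varphi$ rescaled in time to $I_i$. We call $W$ a *bound of order $k$* if there are $\psi_1,\dots,\psi_{2k}\in\mathbb H$ such that

$$\Big\|\sum_i\xi_i(\psi_i-\varphi_i)\Big\|\le\frac1{20}\quad\text{and}\quad\Big\|\sum_i\xi_i\psi_i\Big\|_{\mathbb H}\le W\qquad\text{for all }\xi\in[-1,1]^{2k}.$$

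Under P1, each $\varphi_i$ is in the closure of $\mathbb H$, so a finite bound exists for every $k$. Both theorems rest on the next inequality.

**Lemma 5.** *Assume P1. Let $g$ be a Fréchet mean that belongs to the support, and let $\ell>0$. There is $\kappa\in(0,1)$, depending only on $g$, $\ell$ and the law of $Y$, with the following property. For every window, all $k,\varepsilon,\eta$ satisfying (3) and every bound $W$ of order $k$,*

$$\varepsilon^2q_g(\varepsilon)\ge\kappa\,\eta^{3k-1/2}\exp(-3W^2/2).\tag{9}$$

*Proof.* Let $g_\tau$ be the curve that runs through $g[0,\tau]$ on $[0,1/3]$, is constant on $[1/3,2/3]$, and runs through $g[\tau,1]$ on $[2/3,1]$. The family $(g_\tau)_{\tau\in[0,1]}$ is compact and contained in the support. Covering it by finitely many balls of radius $R/20$ centered in the family shows that

$$p=\inf_{\tau}\mathbb P(\|Y-g_\tau\|\le R/10)>0 .$$

Now take $\tau$ as in Section 3.2 and fix $f$ with $\|f-g_\tau\|\le R/10$. For $\xi\in[0,4]^{2k}$, set

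$$h_\xi=R\sum_i\xi_ie_i\psi_i,\qquad M_i(\xi)=\max_{I_i}e_i(f+h_\xi-u).$$

The curve $f+h_\xi$ is uniformly within $3R/10$ of $g_\tau+R\sum_i\xi_ie_i\varphi_i$. It therefore satisfies (4) and the first part of (5), and $|M_i(\xi)-R\xi_i|\le3R/10$.

Let $\lambda\in[R,2R]$. On the cube $[1/2,3]^{2k}$, the continuous function $M_i-\lambda$ is negative on the face $\xi_i=1/2$ and positive on the face $\xi_i=3$. By the Poincaré–Miranda theorem, these $2k$ functions have a common zero. Each $M_i$ is $2R$-Lipschitz for the maximum norm. Hence $|M_i-\lambda|\le\eta$ for all $i$, and so $f+h_\xi\in A$, on the cube of side $\eta/R$ centered at this zero. This cube lies in $[0,4]^{2k}$.

Values of $\lambda$ spaced by $3\eta$ give at least $R/(3\eta)$ disjoint cubes. Thus the proportion of $\xi\in[0,4]^{2k}$ with $f+h_\xi\in A$ is at least

$$\frac R{3\eta}\Big(\frac\eta{4R}\Big)^{2k}\ge\frac{\eta^{2k-1}}{12}.$$

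By Fubini's theorem, there is a deterministic $\xi$ such that $\mathbb P(Y+h_\xi\in A)\ge p\,\eta^{2k-1}/12$. Since $\|h_\xi\|_{\mathbb H}\le4RW\le W$, inequality (8) gives

$$\mathbb P(Y\in A)\ge\big(p\,\eta^{2k-1}/12\big)^{3/2}\exp(-3W^2/2).$$

We conclude from (6), with $\kappa=R(p/12)^{3/2}$. ∎

### 4.2 Roughness of Fréchet means

Dvoretzky, Erdős and Kakutani (1961) proved that Brownian paths have no point of increase. A Fréchet mean has the corresponding crossing property, even when all paths of $Y$ are analytic.

**Theorem 1.** *Assume P1 and let $g$ be a Fréchet mean of $Y$. Then $g$ belongs to the support and is not constant. Whenever $a<b$ and $g(a)<u<g(b)$, there are $a<s<t<b$ with $g(s)>u>g(t)$, and the same holds for $-g$. Consequently, $g$ has infinite length on every interval where it is not constant.*

*Proof.* Assume first that $g$ is in the support. If the crossing property fails, then $(a,b,u)$ is a window for some $\ell>0$ and $D_{g[a,b]}(u,0)=0$. Lemma 5 with $k=1$ and $\eta=\varepsilon/4$ gives $q_g(\varepsilon)\ge c\sqrt\varepsilon$ for some $c>0$ and all small $\varepsilon$. This contradicts (7). The statement for $-g$ follows by considering $-Y$.

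If $g$ is not in the support, then $Y(0)=y_0\ne g(0)$ almost surely. Add at the beginning of $g$ a segment from $y_0$ to $g(0)$. Since $|y_0-g(0)|\le d(g,Y)$, this does not increase the distance to $Y$. We obtain a mean that is in the support and violates the crossing property, which is impossible.

Suppose now that $g$ is a constant $v$. For $0<\varepsilon\le1/10$, let $\tilde g$ go linearly from $v$ to $v+\varepsilon$ and back. For a curve $f$, put $r=d(g,f)=\|f-v\|$. We have three bounds.

- In all cases, $d(\tilde g,f)\le r+\varepsilon$.
- If $f$ oscillates by at least $\varepsilon$, then $d(\tilde g,f)\le r$. Indeed $\max f\ge v-r+\varepsilon$, so $f$ can wait at its maximum while $\tilde g$ is traversed.
- If $\|f-v-\varphi\|\le1/10$, then $r\ge9/10$ and $d(\tilde g,f)\le r-\varepsilon$. Indeed, $\tilde g$ can stay at $v+\varepsilon$ between the first and last visits of $f$ to $v+1/2$.

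Therefore

$$F(\tilde g)-F(g)\le-\varepsilon\,\mathbb P\big(\|Y-v-\varphi\|\le\tfrac1{10}\big)+\mathbb E\big[(2\varepsilon\|Y-v\|+\varepsilon^2)\mathbf 1\{\max Y-\min Y<\varepsilon\}\big].$$

The probability is positive. The expectation is $o(\varepsilon)$, because $Y$ is almost surely not constant. So a constant is not a mean.

Finally, let $g$ be non-constant on $[a,b]$. Iterating the crossing property gives $D_{g[a,b]}(u,0)=\infty$ for every $u$ in the interior of $g([a,b])$. By (2) and monotone convergence, $L(g[a,b])=\infty$. ∎

### 4.3 Non-existence

Our main result compares two costs. Property P2 bounds from above the cost for $Y$ of making $k$ zigzags. Property P3 bounds from below the cost of following a given curve with large truncated variation. Property P4 serves only to start an induction.

**Theorem 2.** *Let $w:[1,\infty)\to[1,\infty)$ be such that $w(x)/x$ is non-decreasing. Assume P1 together with the following properties.*

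**P2.** *There is $C_0\ge1$ such that $w(C_0k)$ is a bound of order $k$ for every $k\ge1$.*

**P3.** *For every curve $g$ there is $c>0$ such that $q_g(\varepsilon)\le\exp\big(-w(cV_g(\varepsilon))^2\big)$ whenever $0<\varepsilon\le1$ and $cV_g(\varepsilon)\ge1$.*

**P4.** *For every curve $g$ of infinite length there is $\theta>0$ such that $q_g(\varepsilon)\le\exp(-\varepsilon^{-\theta})$ for arbitrarily small values of $\varepsilon$.*

*Then $Y$ has no Fréchet mean.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Let $Y=m+\sigma Z$, where $m$ is a curve and $\sigma>0$. Properties P1–P4 hold, and so $Y$ has no Fréchet mean, in each of the following cases:*

*(a) $Z$ is a Brownian motion or a stationary Ornstein–Uhlenbeck process, and $L(m)<\infty$;*

*(b) $Z$ is a Matérn process of smoothness $\nu>1$, or a Brownian motion integrated one or more times, and $m$ is of class $C^2$;*

*(c) $Z$ is a centered Gaussian process with covariance $\exp(-(t-t')^2/(2\rho^2))$, where $\rho>0$, and $m$ is of class $C^2$.*

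*Proof.* See Appendix B. ∎

## 5 Application to Fréchet trees and forests

The prediction of a Fréchet tree is the empirical mean of the outputs in a leaf. We first consider the most favorable situation, in which these outputs are independent with a common law.

**Corollary 2.** *Assume P1–P4. Let $Y_1,Y_2,\dots$ be independent copies of $Y$ and let $\overline Y_n$ be any empirical Fréchet mean of $Y_1,\dots,Y_n$. Almost surely:*

1. *$F(\overline Y_n)\to\inf F$;*
2. *no subsequence of $(\overline Y_n)$ converges for $d$;*
3. *$L(\overline Y_n)\to\infty$, and $\sup_nV_{\overline Y_n}(\varepsilon)=\infty$ for some $\varepsilon>0$.*

*Proof.* Let $F_n$ be the empirical Fréchet function. Since $d(g,\cdot)$ is $1$-Lipschitz for $\|\cdot\|$, the quantity $\sup_g|F_n(g)^{1/2}-F(g)^{1/2}|$ is at most the quadratic Wasserstein distance between the empirical law and the law of $Y$. This distance tends to zero almost surely, by weak convergence of empirical measures and convergence of their second moments. This proves the first claim.

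As $F$ is continuous for $d$, the limit of a subsequence would be a Fréchet mean, which Theorem 2 excludes. A minimizing sequence is uniformly bounded, so the third claim follows from the second and Lemma 1. ∎

Now let $(X,Y)$ be a regression pair with $\mathbb E\|Y\|^2<\infty$, and let $r(x,g)=\mathbb E[d^2(Y,g)\mid X=x]$ be the point risk.

**Corollary 3.** *Assume that the law of $Y$ given $X=x$ satisfies P1–P4 for almost every $x$. Then $\arg\min_g r(x,g)$ is empty for almost every $x$. Moreover, if a sequence of predictors $T_n$ satisfies*

$$r(X,T_n(X))-\inf_g r(X,g)\to0\quad\text{in probability},$$

*then $L(T_n(X))\to\infty$ in probability.*

*Proof.* The first claim is Theorem 2. For $M<\infty$, let $\Delta_M(x)=\inf_{L(g)\le M}r(x,g)-\inf_gr(x,g)$. By Lemma 1 and Theorem 2, $\Delta_M(X)>0$ almost surely. On the event $\{L(T_n(X))\le M\}$ the excess point risk is at least $\Delta_M(X)$, so the probability of this event tends to zero. ∎

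This covers every model $Y=m_X+\sigma Z$ with $Z$ independent of $X$ and each $m_x+\sigma Z$ as in Corollary 1. The effect is already visible for curves recorded on a fixed grid.

**Proposition 2.** *Let $Y$ interpolate linearly a Gaussian vector with non-singular covariance at times $0=t_0<\dots<t_N=1$. Let $g$ interpolate linearly values $v_0,\dots,v_N$ at the same times, with $v_i<v_{i+1}<v_{i+2}<v_{i+3}$ for some $i$. Then $g$ is not a Fréchet mean of $Y$.*

*Proof.* Use the window $(t_i,t_{i+3},u)$ with $u=(v_i+v_{i+3})/2$ and $\ell=u-v_i$. Condition (3) holds with $k=1$, $\eta=\varepsilon/4$ and $\varepsilon\le R/4$. Let $E$ be the event that $|Y(t_j)-v_j|\le R/2$ for $j\notin\{i+1,i+2\}$, that $\lambda:=Y(t_{i+1})-u$ lies in $[R,2R]$, and that $|Y(t_{i+2})-u+\lambda|\le\eta$.

On $E$, the curve $Y$ crosses $u$ once on each of the three edges of the window. A change of time that sends these crossings to $1/3$, $1/2$ and $2/3$ turns $Y$ into an element of $A$. Since $\mathbb P(E)\ge c\eta$ for some $c>0$, inequality (6) shows that $q_g(\varepsilon)$ is bounded away from zero if $g$ is a mean. But $q_g(\varepsilon)\le\mathbb P(|Y(1)-g(1)|<\varepsilon)\to0$. ∎

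In particular, in the two-behavior simulation scheme of Capitaine et al. (2019), none of the four discretized output templates is a Fréchet mean of the outputs of its own group.

## 6 Discussion

For real-valued curves with the Fréchet distance, empirical means always exist but population means fail to exist under standard Gaussian noises. In particular, this space admits no weak convergence in the sense of Jaffe (2024). Consistency of Fréchet forests can only be understood there in terms of risk, and it forces predictions of unbounded length. Bounding the length of the predicted curves restores existence, by Lemma 1 and lower semicontinuity of the length. By Corollary 3, any fixed bound leaves a positive excess risk.

There are two main limitations. The first concerns the distance. We used the one defined by Capitaine et al. (2019), which compares only the values of the curves. Lemma 3 relies on the order of the real line, so our results do not cover vector-valued curves or variants that also penalize time offsets, such as the one of Genolini et al. (2016).

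The second concerns the noise. For fractional Brownian motion with Hurst index different from $1/2$, and for Matérn processes with $\nu\in(0,1]\setminus\{1/2\}$, Theorem 1 applies but we have not decided existence. Existence also remains open on a fixed grid. We do not know whether any law satisfying P1 has a Fréchet mean.

## A Proof of Theorem 2

Suppose that $g$ is a Fréchet mean. By Theorem 1, it belongs to the support and has infinite length. The function

$$G(\varepsilon)=\sqrt{-\log q_g(\varepsilon)}$$

is therefore finite for every $\varepsilon>0$, and it is non-increasing. We show that it must be infinite at some positive $\varepsilon$. Let $c$ be the constant of P3 for $g$, and set $K=8C_0/c$.

**Step 1: a window with few crossings.** Since $L(g)=\infty$, there are finitely many non-overlapping intervals $[a_j,b_j]$ with $g(a_j)\ne g(b_j)$ and $\sum_j|g(b_j)-g(a_j)|\ge3K$. Let $U_j$ be the middle third of the interval between $g(a_j)$ and $g(b_j)$, and let $\ell=\min_j|U_j|$. Then $\sum_j|U_j|\ge K$, and $(a_j,b_j,u)$ is a window for every $u\in U_j$. This choice of $\ell$ fixes $R$ and $\kappa$ for the rest of the proof.

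For $\varepsilon'>0$, inequality (2) and superadditivity give

$$\sum_j\int_{U_j}D_{g[a_j,b_j]}(u,\varepsilon')\,du\le V_g(\varepsilon').$$

Hence there are $j$ and $u\in U_j$ such that $D_{g[a_j,b_j]}(u,\varepsilon')\le V_g(\varepsilon')/K$.

**Step 2: a doubling inequality.** Let $0<\varepsilon\le R/4$ and $0<\eta\le\varepsilon/8$. We claim that

$$G(\varepsilon)\ge3\log\frac1{\kappa\eta}\ \text{ and }\ G(\varepsilon)>2w(C_0)\quad\Longrightarrow\quad G(\varepsilon-4\eta)\ge2G(\varepsilon).\tag{10}$$

Put $\varepsilon'=\varepsilon-4\eta$, $k=\lfloor V_g(\varepsilon')/K\rfloor+1$ and $W=w(C_0k)$. Since $w(x)\ge x$, we have $W\ge k$. By Step 1, some window satisfies (3). Lemma 5 and P2 then give

$$G(\varepsilon)^2\le3k\log\frac1{\kappa\eta}+\frac32W^2\le W\,G(\varepsilon)+\frac32W^2 .$$

If $W<G(\varepsilon)/2$, the right-hand side is less than $\frac78G(\varepsilon)^2$, which is impossible. Thus $W\ge G(\varepsilon)/2>w(C_0)$, and so $k\ge2$. It follows that

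$$cV_g(\varepsilon')\ge cK(k-1)\ge4C_0k .$$

By P3 and the monotonicity of $w(x)/x$,

$$G(\varepsilon')\ge w(4C_0k)\ge4W\ge2G(\varepsilon).$$

**Step 3: iteration.** By P4, there are arbitrarily small $\varepsilon_0$ with $G(\varepsilon_0)\ge\varepsilon_0^{-\theta/2}$. Choose one so small that $\varepsilon_0\le R/4$, that $\varepsilon_0^{-\theta/2}>2w(C_0)$, and that

$$2^n\varepsilon_0^{-\theta/2}\ge3\log\frac{2^{n+4}}{\kappa\varepsilon_0}\qquad\text{for all }n\ge0 .$$

Set $\eta_n=2^{-n-4}\varepsilon_0$ and $\varepsilon_{n+1}=\varepsilon_n-4\eta_n$. Then $\varepsilon_n>\varepsilon_0/2$ and $\eta_n\le\varepsilon_n/8$. By induction, (10) gives $G(\varepsilon_n)\ge2^n\varepsilon_0^{-\theta/2}$ for all $n$. Hence $G(\varepsilon_0/2)=\infty$, which is a contradiction. ∎

## B Proof of Corollary 1

We use two classical inequalities for a centered Gaussian curve $Z_0$ (Bogachev, 1998).

- **Fernique's theorem.** A measurable seminorm that is almost surely finite at $Z_0$ exceeds $x$ with probability at most $C\exp(-x^2/C)$, for some $C$.
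- **Borell's inequality.** If $\mathbb P(Z_0\in\mathcal K)\ge1/2$, then with probability at least $1-e^{-t^2/2}$ one can write $Z_0=z+h$ with $z\in\mathcal K$ and $\|h\|_{\mathbb H}\le t$.

Below, $C$ denotes a constant that may change from line to line. It may depend on the law of $Y$ and, in the proofs of P3 and P4, on $g$.

### B.1 Properties P1 and P2

In cases (a) and (b), the norm of $\mathbb H$ is equivalent to that of the Sobolev space $H^s(0,1)$ (van der Vaart and van Zanten, 2008; Wendland, 2005). For a Matérn process, $\mathbb H=H^s(0,1)$ with $s=\nu+1/2$. The Ornstein–Uhlenbeck process is the case $\nu=1/2$. For Brownian motion integrated $j\ge0$ times, $s=j+1$, and $\mathbb H$ consists of the functions of $H^s(0,1)$ whose derivatives of orders $0,\dots,j$ vanish at $0$. This gives P1.

We take $w(x)=x^s$ and $\psi_i=\varphi_i$. For $\xi\in[-1,1]^{2k}$, the $H^n$ norm of $\sum_i\xi_i\varphi_i$ is $O(k^n)$ for each integer $n\ge0$. By interpolation its $H^s$ norm is $O(k^s)$, which is P2.

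In case (c), let $\chi(t)=\exp(-t^2/(2\rho^2))$. Expanding the covariance $\chi(t)\chi(t')e^{tt'/\rho^2}$ shows that $\mathbb H$ consists of the functions

$$h(t)=\sigma\chi(t)\sum_{j\ge0}\frac{c_jt^j}{\rho^j\sqrt{j!}},\qquad\|h\|_{\mathbb H}^2=\sum_jc_j^2<\infty .\tag{11}$$

It contains $\chi P$ for every polynomial $P$, so P1 holds.

We take $w(x)=x^{1+x/4}$. By Jackson's theorem, there is a linear map $J_n$ into the polynomials of degree at most $n$ such that $\|J_nf-f\|\le C\,\mathrm{Lip}(f)/n$. Set $\psi_i=\chi J_n(\varphi_i/\chi)$. For $\xi\in[-1,1]^{2k}$, the function $\sum_i\xi_i\varphi_i/\chi$ is $Ck$-Lipschitz. The required accuracy $1/20$ is thus reached when $n$ is a large enough fixed multiple of $k$.

The polynomial $\sum_i\xi_i\psi_i/\chi$ is then bounded by $C$ on $[0,1]$. By Markov's inequality $\|P'\|\le2n^2\|P\|$, its coefficients are at most $C(2n^2)^n$. Formula (11) gives $\|\sum_i\xi_i\psi_i\|_{\mathbb H}\le\exp(Ck\log(k+1))$, which is at most $w(C_0k)$ for $C_0$ large enough.

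### B.2 Properties P3 and P4 in case (a)

Here $Y=\sigma'B+\Gamma$, where $\sigma'>0$, $B$ is a Brownian motion for a filtration to which $Y$ is adapted, and $L(\Gamma)\le L(m)+C\|Z\|$. By Fernique's theorem, $L(\Gamma)$ has a Gaussian tail.

To prove P3 we adapt Doob's upcrossing argument. Let $V=V_g(\varepsilon)>0$. Choose non-overlapping intervals $[a_i,b_i]$, in increasing order, whose increments $\Delta_i=g(b_i)-g(a_i)$ satisfy $|\Delta_i|>2\varepsilon$ and $\sum_i(|\Delta_i|-2\varepsilon)\ge V/2$. Let $\zeta_i$ be the sign of $\Delta_i$. Starting from $T_0=0$, define the stopping times

$$S_i=\inf\{t\ge T_{i-1}:\zeta_i(Y(t)-g(a_i))\le\varepsilon\},\qquad T_i=\inf\{t\ge S_i:\zeta_i(Y(t)-g(b_i))\ge-\varepsilon\}.$$

If $d(g,Y)<\varepsilon$, induction shows that $S_i$ and $T_i$ occur no later than times matched with $a_i$ and $b_i$. They are then all at most $1$, and $\sum_i\zeta_i(Y(T_i)-Y(S_i))\ge V/2$. With the predictable process $\Theta=\sum_i\zeta_i\mathbf 1_{(S_i,T_i]}$, this implies

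$$\sigma'\int_0^1\Theta\,dB+L(\Gamma)\ge V/2 .$$

Since $|\Theta|\le1$, the integral exceeds $x$ with probability at most $e^{-x^2/2}$. Hence

$$q_g(\varepsilon)\le C\exp\big(-V_g(\varepsilon)^2/C\big).\tag{12}$$

This gives P3 with $w(x)=x$ and $c$ small enough.

For P4, let $\varepsilon=1/n$. If $V_g(\varepsilon)\ge n^{1/4}$, then (12) gives $q_g(\varepsilon)\le C\exp(-\sqrt n/C)$. Otherwise, by (1), the event $d(g,Y)<\varepsilon$ implies $V_Y(2\varepsilon)\le n^{1/4}$, and thus

$$\sigma'\sum_{i=1}^n\big|B(\tfrac in)-B(\tfrac{i-1}n)\big|\le n^{1/4}+4+L(\Gamma).$$

By Chernoff's bound, the sum is at least $\sqrt n/2$ outside an event of probability $e^{-n/C}$. The Gaussian tail of $L(\Gamma)$ then gives $q_g(\varepsilon)\le Ce^{-n/C}$. In both cases P4 holds with $\theta=1/3$.

### B.3 Properties P3 and P4 in cases (b) and (c)

We first show that

$$L(h)\le Cx\Big(\|h\|+\frac{\|h\|_{\mathbb H}}{w(x)}\Big)\qquad\text{for all }h\in\mathbb H,\ x\ge1 .\tag{13}$$

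In case (b), this follows from the interpolation inequality $\|h\|_{H^1}\le C\|h\|_{L^2}^{1-1/s}\|h\|_{H^s}^{1/s}$ and the weighted arithmetic-geometric mean inequality.

In case (c), cut the series (11) at degree $n=\lceil x\rceil$ to write $h/\chi=P+Q$. By the Cauchy–Schwarz inequality,

$$\|Q\|+L(Q)\le C\|h\|_{\mathbb H}\Big(\sum_{j>n}\frac{\rho^{-2j}}{j!}\Big)^{1/2}\le\frac{C\|h\|_{\mathbb H}}{w(x)}.$$

The polynomial $P$ has at most $n$ monotone pieces, so $L(P)\le2n\|P\|\le2n(C\|h\|+\|Q\|)$. Since $L(h)\le L(h/\chi)+\|h/\chi\|$, we obtain (13).

To prove P3, choose $M$ such that $\mathcal K=\{z:\|z\|\le M,\ L(z)\le M\}$ contains $\sigma Z$ with probability at least $1/2$. Let $V=V_g(\varepsilon)$ and $x=cV\ge1$. Suppose that $d(g,Y)<\varepsilon\le1$ and that $\sigma Z=z+h$ with $z\in\mathcal K$ and $\|h\|_{\mathbb H}\le\sqrt2\,w(x)$. Then $\|h\|\le\|g\|+1+\|m\|+M$. By (1) and (13),

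$$V\le L(Y)\le L(m)+M+L(h)\le C+CcV,$$

where $C$ does not depend on $c$ or $\varepsilon$. For $c$ small enough this contradicts $V\ge1/c$. The event $\{d(g,Y)<\varepsilon\}$ is therefore contained in the exceptional event of Borell's inequality, and $q_g(\varepsilon)\le\exp(-w(cV)^2)$.

For P4, note that $Y'$ is almost surely $\gamma$-Hölder for some $\gamma\in(0,1/2)$. By Fernique's theorem, its Hölder seminorm $[Y']_\gamma$ has a Gaussian tail. If $L(g)=\infty$, then for infinitely many $j$ the number $\varepsilon=2^{-j}$ satisfies $V_g(\varepsilon)-V_g(2\varepsilon)\ge j^{-2}$. For such $j$, by (1), the event $d(g,Y)<\varepsilon$ implies

$$L(Y)-V_Y(3\varepsilon)\ge j^{-2}.$$

Divide $[0,1]$ into $n=\lceil\varepsilon^{-1/2}\rceil$ equal intervals. On each of them, either $Y$ is monotone, or $Y'$ vanishes somewhere and so $|Y'|\le[Y']_\gamma n^{-\gamma}$. Summing over the intervals gives

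$$L(Y)\le V_Y(3\varepsilon)+6n\varepsilon+[Y']_\gamma\,n^{-\gamma}.$$

For large $j$, the two inequalities force $[Y']_\gamma\ge\varepsilon^{-\gamma/2}(j^{-2}-12\sqrt\varepsilon)\ge\varepsilon^{-\gamma/3}$. Thus $q_g(\varepsilon)\le C\exp(-\varepsilon^{-2\gamma/3}/C)$, and P4 holds with $\theta=\gamma/2$. ∎
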